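# State-by-State Efficient Frontiers for Export Diversification: The Case of Flexible Plants and Log-Concave Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

A resource-rich country builds indivisible processing plants with economies of scale and allocates its resource among them after observing prices. We ask how many industrialization plans it needs to consider. Assume that unit margins are jointly log-concave, for example normal with any covariance matrix, and that each is positive with probability at least $p$. For fixed $p$ and $\varepsilon$, we construct in randomized polynomial time a list that approximately dominates every plan state by state. Each plan is matched by a listed plan of no greater cost whose expected shortfall is at most $\varepsilon$ times its own expected earnings at full flow. The list depends neither on risk preferences nor on the extraction policy. Its size is polynomial of degree $\exp(O(1/(p\varepsilon)))$, and a degree $\exp(\Omega(1/\varepsilon))$ is necessary. Without a fixed $p$, even expected earnings under normal margins admit no polynomial-time approximation scheme, assuming that planted cliques are hard to detect.

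**Keywords:** OR in natural resources; resource-based industrialization; efficient frontier; operating flexibility; log-concavity; expected improvement.

## 1. Introduction

A country endowed with natural gas can export it raw or turn it into metals, fuels and chemicals. Each option requires large and irreversible investments, and the products are sold at volatile, correlated prices. Following Brainard and Cooper (1968), Massol and Banal-Estañol (2014) treat this choice as a portfolio problem. They add plant sizes and concave costs to the mean-variance model and compute efficient frontiers for nine countries and six industries.

The purpose of a frontier is to narrow the choice before the government's preferences are known. Theirs does so under three restrictions: the flow to each plant is fixed in advance, the total flow is known, and only two moments of earnings matter. Their reformulation also has a number of discrete configurations that is exponential in the number of industries. This paper asks whether a short list of efficient plans survives when the three restrictions are lifted. Earnings then become nonlinear in prices, and every state of the world becomes a separate criterion.

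Our first contribution is a positive answer for a price-taking country whose margins are jointly log-concave, each being positive with probability at least a fixed $p$ (Theorem 1). Up to a relative shortfall $\varepsilon$, every plan can be replaced at no extra cost by a *core* with a bounded number of industries, plus a *standby family* of plants taken from a short precomputed menu. This gives a frontier of polynomial size for fixed $p$ and $\varepsilon$, with no restriction on correlations.

Our second contribution is to determine how that size depends on the accuracy. For fixed $p\le 1/2$, the degree of the polynomial is $\exp(\Theta(1/\varepsilon))$ in the worst case. The lower bound is unconditional and holds for independent normal margins (Theorem 2).

Our third contribution concerns industries that are rarely profitable. We show that normality alone does not make the problem approximable. Under the planted clique hypothesis, there is an absolute constant $\varepsilon_0$ such that expected earnings cannot be maximized within a factor $1-\varepsilon_0$ in polynomial time (Theorem 3). This problem is also the maximization of batch expected improvement over a finite set, a standard task in Bayesian optimization.

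Section 2 reviews earlier work. Section 3 presents the model and the frontier, and Section 4 the two lower bounds. Section 5 draws the consequences for policy appraisal, and Section 6 concludes. The proofs are in Appendices A and B.

## 2. Background

### 2.1 The option value of diversification

Capacity that can be allocated after uncertainty is resolved has an option value (Fine and Freund, 1990). If one plant can absorb the whole flow, choosing plants amounts to choosing random variables with a large expected maximum.

For independent variables, approximation schemes are given by Chen et al. (2016), Mehta et al. (2020) and Segev and Singla (2021). Liu (2026) treats sums of the largest values under packing constraints. For dependent variables, submodularity yields the ratio $1-1/e$ under a budget (Sviridenko, 2004), which is optimal for general distributions unless P = NP (Feige, 1998). The same guarantee is used for batch expected improvement under normal laws (Ginsbourger et al., 2010; Wilson et al., 2018). Bergman et al. (2021) prove that a related problem with correlated normal variables is NP-hard to solve exactly. Each of these results concerns a single expectation.

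### 2.2 Approximate frontiers

Papadimitriou and Yannakakis (2000) show that a fixed number of criteria admits an approximate Pareto set of polynomial size. Their bound is exponential in the number of criteria, which is infinite here. De et al. (2024) approximate the supremum of a Gaussian process by a maximum of boundedly many shifted variables. Such shifts are not plants that a country could build within its budget.

### 2.3 Origins of the methods

Proposition 1 is related to the multiple-peaks property of Gaussian fields (Ding et al., 2015) and to the use of log-concavity for market shares by Caplin and Nalebuff (1991). Proposition 2 uses approximate local search, as in Feige et al. (2011). Proposition 3 adapts Maurey's sampling argument (Pisier, 1981).

Theorem 3 uses the graph covers studied by Arzhantseva et al. (2012) and Ostrovskii (2012). It combines them with the row and column consistency of grid tiling (Marx, 2007) and the Gaussian tail scaling of Hüsler and Reiss (1989).

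## 3. Model

### 3.1 General setup

A price-taking country can produce $m$ goods from one resource. Its maximal resource flow is normalized to 1. The random margin $R_i$ is the revenue from processing one unit into good $i$, net of variable costs and of the value of the resource in its fallback use, such as raw export.

A *plan* is a vector of capacities $q\in[0,1]^m$. When the available flow is $D\in[0,1]$, its earnings are

$$V_D(q)=\max\Big\{R^Ty:\ 0\le y\le q,\ \sum_i y_i\le D\Big\}.\tag{1}$$

We write $F(q)=\mathbb E V_1(q)$. A committed portfolio, which always processes $q$ with $\sum_i q_i=1$, earns $R^Tq\le V_1(q)$. We make two assumptions on margins.

**(A1)** The law of $R$ is log-concave. That is, for $0<\theta<1$ and Borel sets with $(1-\theta)A+\theta A'\subseteq A''$,
$$\Pr(R\in A'')\ge \Pr(R\in A)^{1-\theta}\Pr(R\in A')^{\theta}.$$

**(A2)** $\Pr(R_i>0)\ge p>0$ for every $i$.

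Assumption (A1) holds for every law with a log-concave density on an affine subspace, and hence for every normal law (Prékopa, 1971; Borell, 1974). Assumption (A2) allows processing to be worse than raw export on average.

### 3.2 Processing technologies

Let $C_i(x)$ be the least cost of installing a capacity of at least $x$ for good $i$, and let $C(q)=\sum_iC_i(q_i)$.

**(A3)** Each $C_i$ is nondecreasing and subadditive, with $C_i(0)=0$. For some $\underline Q\in(0,1]$, each $C_i$ is positive and constant on $(0,\underline Q]$.

Subadditivity holds whenever plants can be replicated, and $\underline Q$ reflects their minimum size. Thus (A3) covers the concave plant costs and size ranges of Massol and Banal-Estañol (2014), whether these ranges are wide or narrow.

A *block* $b=(i,u)$ is a capacity $u_b=u\in(0,1]$ for good $i$. It has cost $c_b=C_i(u)$ and margin $R_b=R_i$. A *family* $S$ is a finite multiset of blocks, with cost $c(S)=\sum_{b\in S}c_b$. We write $S+S'$ for the multiset sum.

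Adding the capacities for each good and truncating them at 1 turns $S$ into a plan of cost at most $c(S)$. We use $V_D(S)$ and $F(S)$ for the earnings of that plan.

### 3.3 A frontier of polynomial size

The *shortfall* of a plan $\hat q$ with respect to a plan $q$ is

$$\Delta(q,\hat q)=\mathbb E\sup_{0\le D\le1}\big(V_D(q)-V_D(\hat q)\big).\tag{2}$$

The supremum is nonnegative because $V_0=0$. Gains in some price states therefore cannot offset losses in others, and each state is evaluated at its least favorable flow.

**Definition.** A list of plans is an *$\varepsilon$-frontier* if, for every plan $q$, it contains a plan $\hat q$ such that
$$C(\hat q)\le C(q)\qquad\text{and}\qquad \Delta(q,\hat q)\le\varepsilon F(\hat q).\tag{3}$$

Fix $\varepsilon\in(0,1]$ and set
$$\alpha=\frac1{\lceil 78/\varepsilon\rceil},\qquad N=\Big\lceil \frac{12}{p}\,e^{12/(p\alpha)}\Big\rceil .$$
The *catalog* $J$ contains, for each good, the blocks of sizes $1,\,1-\alpha,\,(1-\alpha)^2,\dots$, down to the first size not exceeding $\underline Q$. It has
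$$n=O\big(m(1+\varepsilon^{-1}\log(1/\underline Q))\big)$$
blocks. The next three propositions assume (A1)–(A3).

The first says that earnings respond weakly to outlay when that outlay is spread over a large capacity.

**Proposition 1:** *Let $S$ be a nonempty family with $c_b\le u_b\,c(S)/N$ for all $b\in S$. Then some $b\in S$ satisfies*
$$F(S)-F(S-b)\le \alpha\,\frac{c_b}{c(S)}\,F(S).$$

For a budget $B>0$, let $J_B=\{b\in J: c_b\le u_bB/N\}$ be the set of blocks that are cheap relative to $B$. A single family can stand in for all combinations of these blocks of comparable cost.

**Proposition 2:** *For every $B>0$ there is a set $G_B\subseteq J_B$ with $c(G_B)\le 2B$ such that, for every $H\subseteq J_B$,*
$$F(G_B\cup H)-F(G_B)\le 10\alpha\,\frac{c(H)}{B}\,F(G_B).$$
*It can be computed from independent samples of $R$, with failure probability at most $\beta$, in time polynomial in $n$, $1/\varepsilon$, $1/p$ and $1/\beta$.*

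Here and in Theorem 1, an elementary real operation, a sample of $R$ and an evaluation of $C_i$ each count as one step.

The remaining part of a plan can be concentrated in a few industries.

**Proposition 3:** *Let $K$ be a family, let $W=\sum_{b\in K}u_b\mathbb ER_b^+$, and let $h$ be a positive integer. There is a family $K'$ of at most $14h^3/p$ blocks such that $c(K')\le c(K)$ and, for every family $G$,*
$$\Delta(K+G,K'+G)\le 15W/h.$$

Together these give the main result.

**Theorem 1:** *Assume (A1)–(A3). There are an integer $s=\exp(O(1/(p\varepsilon)))$ and at most $n^2+1$ standby families such that the plans obtained by adding at most $s$ catalog blocks to a standby family form an $\varepsilon$-frontier. This frontier has at most $(n^2+1)(n+1)^s$ plans. The standby families can be computed from samples of $R$, with success probability at least $0.99$, in time polynomial in $n$, $1/\varepsilon$ and $1/p$.*

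The core size $s$ does not depend on the number of goods, their costs, their correlations or the endowment. The endowment affects the size bound only through $\log(1/\underline Q)$.

## 4. Limits in the case of normal margins

In this section each plant costs 1 and can absorb the whole flow. Thus $C_i(x)=\lceil x\rceil$ and $n=m$.

### 4.1 The size of the frontier

**Theorem 2:** *There is an absolute constant $c>0$ with the following property. Let the margins be independent standard normal variables, let $k\ge2$ be even, and let $m\ge16k^2$. If $\varepsilon<c/\log k$, every $\varepsilon$-frontier has at least $m^{k/4}$ plans.*

For these instances, with $\varepsilon$ small and $m$ large, the smallest $\varepsilon$-frontier therefore has $m^{\exp(\Theta(1/\varepsilon))}$ plans.

### 4.2 Industries that are rarely profitable

Consider a risk-neutral government that can afford $k$ plants. Let $R=\mu+Ag$, where $g$ is a standard normal vector and $\mu$ and $A$ are rational inputs.

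**Problem (P):**
$$\max_{S\subseteq\{1,\dots,m\},\ |S|\le k}\ \mathbb E\max_{i\in S}R_i^+ .$$

For each fixed $p$, Theorem 1 gives a polynomial-time approximation scheme for (P). The next theorem shows that the dependence on $p$ cannot be removed, under standard hypotheses.

*Planted clique detection* with exponent $\delta\in(0,1/2)$ asks to distinguish a uniformly random graph on $L$ vertices from one in which a clique has been added on $\lceil L^\delta\rceil$ random vertices. The planted clique hypothesis states that this is impossible in randomized polynomial time. The best known algorithms take time $L^{O(\log L)}$, which is conjectured to be optimal (Manurangsi et al., 2021).

**Theorem 3:** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for every fixed $\delta\in(0,1/2)$. All algorithms may be randomized.*

*(a) If a polynomial-time algorithm solves (P) within a factor $1-\varepsilon_0$ on all instances satisfying (A2) with $p=1/m$, then planted cliques can be detected in polynomial time.*

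*(b) If, for every fixed $p>0$, this factor can be achieved under (A2) in polynomial time with a degree independent of $p$, then planted cliques can be detected in time $O(L^{\gamma\log L})$ for every $\gamma>0$.*

Assumption (A1) cannot be dropped either. Let $R_i$ be a tiny positive constant plus the indicator that a random element belongs to the $i$-th set of a set system. Then (A2) holds with $p=1$, and the problem is maximum coverage, to which the bound of Feige (1998) applies.

## 5. Policy appraisal

Fix a capital budget and let $F^*$ be the largest value of $F$ among affordable plans. Let the flow $D\in[0,1]$ be any random variable, with any dependence on prices.

**Corollary 1:** *Every $\varepsilon$-frontier contains an affordable plan that is optimal among all affordable plans up to:*

*(a) a factor $1/(1+\varepsilon)$, for expected earnings $F$;*

*(b) an error $\Lambda\varepsilon F^*$, for any criterion $\mathcal U(V_D(q)-C(q))$ such that $\mathcal U(X)-\mathcal U(Y)\le\Lambda\,\mathbb E(X-Y)^+$ for all $X,Y$;*

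*(c) an error $e^{\lambda F^*}\varepsilon F^*$, for the certainty equivalent of $V_D(q)-C(q)$ under constant absolute risk aversion $\lambda$.*

Part (b) covers expected utility with marginal utility in $[0,\Lambda]$. It also covers the mean of the worst fraction $1/\Lambda$ of outcomes. Part (c) covers the preferences from which Massol and Banal-Estañol derive their objective.

The mean and the standard deviation can be matched together if surplus earnings may be set aside.

**Corollary 2:** *Assume normal margins and (A2). Let $Y$ be the earnings of a plan $q$ under any feasible operating rule with flow $D$, including a committed one, and let $\hat q$ satisfy (3). Then $\hat q$ can finance the stream $\hat Y=\min\{Y,V_D(\hat q)\}$, and*
$$\mathbb E\hat Y\ge\mathbb EY-\varepsilon F(\hat q),\qquad \operatorname{sd}(\hat Y)\le \operatorname{sd}(Y)+O_p(\varepsilon^{1/4})F(\hat q).$$

The guarantee also adds up over time. Suppose that margins have the same law in every period, with arbitrary serial dependence. Because (2) takes a supremum over flows, (3) applies in each period under any extraction policy that respects the maximal flow. The expected discounted shortfall is then at most $\varepsilon$ times the expected discounted earnings of $\hat q$ at full flow. One list thus remains valid under volume risk and endogenous depletion, two extensions that Massol and Banal-Estañol leave for future research.

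## 6. Concluding remarks

Under (A1)–(A3), and for fixed $p$ and $\varepsilon$, the choice among exponentially many industrialization plans reduces to a polynomial list before preferences or extraction policies are specified. The degree of the polynomial must be exponential in $1/\varepsilon$. Under the planted clique hypothesis, approximation fails without a fixed $p$, even for normal margins and a risk-neutral government.

The constants are large, so Theorem 1 is a structural result and does not replace a numerical solver for six industries. Its listed plans use operating flexibility, and market power is not modeled. Three questions remain open: the optimal dependence on $p$, the best approximation ratio for (P), and whether Theorem 3(a) can be based on NP-hardness.

## Appendix A – Mathematical proofs

### Preliminaries

For a family $S$ and $t\ge0$, put
$$Q_S(t)=\sum_{b\in S}u_b\mathbf 1\{R_b>t\},\qquad \Psi_S(t)=\sum_{b\in S}u_b(R_b-t)^+.$$
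Filling the blocks in decreasing order of margin gives the first formula below, and linear programming duality gives the second:
$$V_D(S)=\int_0^\infty\min\{D,Q_S(t)\}\,dt=\min_{t\ge0}\{Dt+\Psi_S(t)\}.\tag{4}$$

We use four facts.

(i) By (4), $F$ is nondecreasing and submodular. If $S\subseteq S'$, then $V_D(S')-V_D(S)$ is nondecreasing in $D$, so $\Delta(S',S)=F(S')-F(S)$.

(ii) The shortfall satisfies the triangle inequality, and $\Delta(S,S')\ge F(S)-F(S')$.

(iii) Any family $S$ can be rounded to a family $S'$ of catalog blocks at no greater cost. Round sizes down, except those below the smallest catalog size, which are rounded up for free by (A3). Then $V_D(S')\ge(1-\alpha)V_D(S)$, so $\Delta(S,S')\le2\alpha F(S')$.

(iv) By (A1), the function $t\mapsto\Pr(R_i>t)$ is log-concave. Hence, for $t,t'\ge0$,
$$\Pr(R_i>0)\Pr(R_i>t+t')\le\Pr(R_i>t)\Pr(R_i>t').$$
Integrating over $t$ and $t'$ gives $\mathbb E(R_i^+)^2\le(2/p)(\mathbb ER_i^+)^2$.

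### Proof of Proposition 1

**STEP #1 (shadow prices).** Let $\tau_r=\min\{t\ge0:Q_S(t)\le r\}$, viewed as a function of the margin vector. By (4), $\tau_1\le V_1(S)$.

If $t<\tau_2$, then $Q_S(t)>2$, and removing one block leaves $\min\{1,Q_S(t)\}$ unchanged. Hence
$$F(S)-F(S-b)\le u_b\,\mathbb E(R_b-\tau_2)^+.\tag{5}$$
For margin vectors $x,x'$ and $0<\theta<1$, we also have
$$\tau_3((1-\theta)x+\theta x')\le(1-\theta)\tau_2(x)+\theta\tau_1(x').\tag{6}$$
Indeed, a block whose averaged margin exceeds the right side has $x_b>\tau_2(x)$ or $x'_b>\tau_1(x')$. Such blocks have total capacity at most 3.

Let $\pi_b=\Pr(R_b>\tau_3)$. Then $\sum_bu_b\pi_b=\mathbb EQ_S(\tau_3)\le3$.

**STEP #2 (rarely used blocks).** Put $T=2F(S)/p>0$. Fix a block $b$ and a number $z>0$, and define
$$A=\{x:x_b>\tau_2(x)+z\},\qquad A'=\{x':x'_b>0,\ \tau_1(x')\le T\},\qquad\theta=\frac z{z+T}.$$
By (A2) and Markov's inequality, $\Pr(R\in A')\ge p/2$.

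Since $(1-\theta)z=\theta T$, inequality (6) shows that every $x''\in(1-\theta)A+\theta A'$ has $x''_b>\tau_3(x'')$. Thus (A1) gives $\pi_b\ge\Pr(R\in A)^{1-\theta}(p/2)^\theta$, that is,
$$\Pr(R_b-\tau_2>z)\le\pi_b\,(2\pi_b/p)^{z/T}.$$

Call $b$ *rare* if $\pi_b\le\eta:=(p/2)e^{-12/(p\alpha)}$. For a rare block, the right side is at most $\pi_b\exp(-6z/(\alpha F(S)))$. Integrating over $z$ and using (5),
$$F(S)-F(S-b)\le u_b\pi_b\,\alpha F(S)/6 .$$
These losses sum to at most $\alpha F(S)/2$ over the rare blocks.

**STEP #3.** The other blocks have total capacity at most $3/\eta\le N/2$, and hence total cost at most $c(S)/2$. The rare blocks therefore cost at least $c(S)/2$. One of them has a ratio of loss to cost of at most $\alpha F(S)/c(S)$. *Q.E.D.*

### Proof of Proposition 2

**STEP #1 (stable sets).** Let $G^0=\{b\in J_B:c_b\le B/n\}$, so that $c(G^0)\le B$, and let $J'=J_B\setminus G^0$. If $J'$ is empty, take $G_B=G^0$. Otherwise define, for $S\subseteq J'$,
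$$\Gamma(S)=\log F(S)-4\alpha\,c(S)/B.$$
Call a nonempty $S$ *stable* if no addition or removal of one block of $J'$ raises $\Gamma$ by more than $\alpha/n$. We show that $G_B=G^0\cup S$ works for any stable $S$. Note that $1/n<c_b/B\le1/12$ on $J'$.

If $c(S)>B$, Proposition 1 gives a block with $F(S-b)\ge(1-\alpha c_b/B)F(S)$. Its removal lowers $\log F$ by at most $2\alpha c_b/B$, so it raises $\Gamma$ by at least $2\alpha c_b/B>\alpha/n$. This contradicts stability. Hence $c(G_B)\le2B$.

For $b\in J'\setminus S$, stability gives $\log(F(S+b)/F(S))\le5\alpha c_b/B\le1$. Therefore
$$F(S+b)-F(S)\le10\alpha F(S)\,c_b/B.$$
Summing over $H\setminus G_B$ and using (i) proves the required inequality.

**STEP #2 (computation).** Suppose that all values of $\log F$ are estimated within $\alpha/(8n)$. Start from the singleton with the largest estimate, and make any move whose estimated gain in $\Gamma$ is at least $\alpha/(2n)$. Each move truly gains at least $\alpha/(4n)$, and the final set is stable.

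Let $f=\max_{b\in J'}F(\{b\})$. Initially $\Gamma\ge\log f-1$, and always $\Gamma\le\log(nf)$. There are therefore $O(n\log(2n)/\alpha)$ moves.

By (iv), $\|V_1(S)\|_2\le\sum_{b\in S}u_b\|R_b^+\|_2\le n\sqrt{2/p}\,F(S)$. Using fresh samples for each estimate, Chebyshev's inequality and a union bound show that polynomially many samples suffice. *Q.E.D.*

### Proof of Proposition 3

We temporarily allow blocks larger than 1. Truncating them at the end neither raises costs nor changes $V_D$ for $D\le1$.

**STEP #1 (sampling).** Put $\gamma=p/(2h^3)$ and call $a_b=u_b\mathbb ER_b^+$ the *value* of $b$. Keep the blocks with $a_b>\gamma W$, of which there are at most $1/\gamma$. Call the others *light* and let $c_0$ be their total cost. If there are none, we are done.

For a light block, set
$$w_b=a_b/W+c_b/c_0,\qquad k_b=\lceil\gamma/w_b\rceil .$$
Independently of everything else, multiply its size by $k_b$ with probability $1/k_b$, and discard it otherwise. Charge a retained block $k_bc_b$, which bounds its cost by (A3). Call the resulting family $\tilde K$.

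The expected number of retained light blocks is at most $\sum w_b/\gamma\le2/\gamma$. Each multiplier has mean 1 and variance $k_b-1$, and
$$(k_b-1)a_b\le\gamma W,\qquad (k_b-1)c_b\le\gamma c_0.\tag{7}$$

**STEP #2 (uniform error).** Condition on $R$. For every $t\ge0$, the variable $\Psi_{\tilde K}(t)$ has mean $\Psi_K(t)$ and variance at most
$$X=\sum_{b\text{ light}}(k_b-1)u_b^2(R_b^+)^2.$$
By (iv) and (7), $\mathbb EX\le2\gamma W^2/p=W^2/h^3$.

By continuity, choose $t_1,\dots,t_h$ with $\Psi_K(t_j)=(j/h)\Psi_K(0)$. Both $\Psi_K$ and $\Psi_{\tilde K}$ are nonnegative and nonincreasing, so
$$\sup_{t\ge0}\big(\Psi_K(t)-\Psi_{\tilde K}(t)\big)\le\frac{\Psi_K(0)}h+\max_j\big|\Psi_K(t_j)-\Psi_{\tilde K}(t_j)\big|.$$
The expectation of the right side is at most $W/h+\sqrt{h\,\mathbb EX}\le2W/h$.

**STEP #3 (restoring the budget).** Let $\tilde a$ and $\tilde c$ be the total value and total charge of the retained light blocks. By (7),
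$$\mathbb E\tilde a^2\le(1+\gamma)W^2,\qquad \mathbb E(\tilde c-c_0)^2\le\gamma c_0^2,$$
and each of these blocks has value at most $2\gamma W$.

If $\tilde c>c_0$, delete them in increasing order of value per unit charge until the charge is at most $c_0$. Call the result $K'$. The blocks deleted before the last one have total charge below $\tilde c-c_0$, and their overall value per unit charge is at most $\tilde a/\tilde c$. The deleted value is thus at most $\tilde a\,|\tilde c-c_0|/c_0+2\gamma W$. By the Cauchy–Schwarz inequality, its expectation is at most $3\sqrt\gamma\,W\le3W/h$.

Deleting a block lowers $\Psi$ uniformly by at most its size times $R_b^+$, a quantity whose mean is its value. Hence the nonnegative error $\mathbb E_R\sup_t(\Psi_K-\Psi_{K'})(t)$ has mean at most $5W/h$ over the sampling.

By Markov's inequality, some outcome has error at most $15W/h$ and at most $6/\gamma$ retained light blocks. It has at most $7/\gamma=14h^3/p$ blocks in all. Finally, the second formula in (4) gives, for all $D$ and $G$,
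$$V_D(K+G)-V_D(K'+G)\le\sup_{t\ge0}\big(\Psi_K(t)-\Psi_{K'}(t)\big).$$
*Q.E.D.*

### Proof of Theorem 1

The standby families are the empty family and the sets $G_B$, where $B$ ranges over the powers of two in $\bigcup_{b\in J}(c_b/4,\,mc_b/2]$. There are at most $mn\le n^2$ such budgets. Proposition 2 with $\beta=1/(100n^2)$ gives the computational claim. Put
$$U=5N/\alpha,\qquad h=U/\alpha,\qquad s=\lfloor14h^3/p\rfloor=\exp(O(1/(p\varepsilon))).$$

**STEP #1 (rounding).** Round a given plan $q$ to a set $S_0\subseteq J$ with at most one block per good, and write $F_0=F(S_0)$. By (iii), $c(S_0)\le C(q)$ and $\Delta(q,S_0)\le2\alpha F_0$.

**STEP #2 (installing a standby family).** Order $S_0$ by decreasing $c_b/u_b$. Starting from the top, form consecutive groups with capacities in $[4N,4N+1)$, and stop after $1/\alpha$ groups. If the blocks run out before that, $S_0$ has capacity at most $U$, and we set $K=S_0$ and $G=\emptyset$.

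Otherwise, let $H$ be the set of ungrouped blocks, and let $\rho$ be the ratio $c_b/u_b$ of the last grouped block. By submodularity, the losses from removing each group separately sum to at most $F_0$. Some group $Z$ can therefore be removed at a loss of at most $\alpha F_0$. Let $K$ be the union of the other groups. Its capacity is at most $U$.

Put $B^*=c(Z)+c(H)\ge4N\rho$, and let $B$ be the power of two in $(B^*/4,B^*/2]$. Since $B^*$ is a sum of at most $m$ block costs, $B$ is one of our budgets. Set $G=G_B$. We have
$$H\subseteq J_B,\qquad c(H)\le4B,\qquad c(G)\le B^*.$$
By (i) and Proposition 2,
$$\Delta(K+H,K+G)\le F(K+(G\cup H))-F(K+G)\le F(G\cup H)-F(G)\le40\alpha F(G).$$

In both cases, $c(K)+c(G)\le c(S_0)$ and
$$\Delta(S_0,K+G)\le\alpha F_0+40\alpha F(G).$$

**STEP #3 (reducing the core).** Sending $u_b\mathbf 1\{R_b>0\}/U$ to each block of $K$ is feasible at full flow. The quantity $W$ of Proposition 3 is thus at most $UF(K)\le UF_0$. That proposition replaces $K$ by at most $s$ blocks, at no greater cost and with shortfall at most $15\alpha F_0$.

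Round these blocks to the catalog and add $G$. The resulting plan $\hat q$ is listed, and $C(\hat q)\le C(q)$. Write $\hat F=F(\hat q)\ge F(G)$. By (ii) and (iii),
$$F_0-\hat F\le\Delta(S_0,\hat q)\le16\alpha F_0+42\alpha\hat F.$$
As $\alpha\le1/78$, this implies $F_0\le2\hat F$. Hence
$$\Delta(q,\hat q)\le18\alpha F_0+42\alpha\hat F\le78\alpha\hat F\le\varepsilon\hat F.$$
*Q.E.D.*

### Proof of Theorem 2

Let $\chi(t)$ be the probability that a standard normal variable exceeds $t$. The function
$$w(j)=\mathbb E\max_{i\le j}R_i^+=\int_0^\infty\big(1-(1-\chi(t))^j\big)dt$$
is concave in $j$ and satisfies $w(j)\le\sqrt{2\log(j+1)}$.

Consider the interval on which $1/(2k)\le\chi(t)\le1/k$. It lies in $[0,\sqrt{2\log(2k)}]$. Since $-\chi'/\chi\le t+1$ there, its length is $\Omega(1/\sqrt{\log k})$. On this interval, $(1-\chi)^k-(1-\chi)^{3k/2}\ge\frac14(1-e^{-1/4})$. Thus, for an absolute constant $c>0$,
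$$w(3k/2)-w(k)\ge\frac{c}{\log k}\,w(k).$$

Let $q$ give unit capacity to a set $S$ of $k$ goods. A plan $\hat q$ of no greater cost uses at most $k$ goods, so $F(\hat q)\le w(k)$. If it omits at least $k/2$ goods of $S$, then concavity of $w$ gives
$$\Delta(q,\hat q)\ge w(3k/2)-w(k)>\varepsilon F(\hat q).$$

A listed plan can therefore match only those $k$-sets with which it shares at least $k/2$ goods. These form a fraction at most $2^k(k/m)^{k/2}\le m^{-k/4}$ of all $k$-sets. *Q.E.D.*

### Proof of Corollary 1

Take any affordable $q$ and its match $\hat q$, and write $V=V_D(q)$ and $\hat V=V_D(\hat q)$. Then $\hat q$ is affordable, $F(q)\le(1+\varepsilon)F(\hat q)$, and $\mathbb E(V-\hat V)^+\le\varepsilon F^*$. This proves (a) and (b).

For (c), earnings are nonnegative, so $\mathbb Ee^{-\lambda\hat V}\le\mathbb Ee^{-\lambda V}+\lambda\varepsilon F^*$. Jensen's inequality gives $\mathbb Ee^{-\lambda V}\ge e^{-\lambda F^*}$. Taking logarithms and using $\log(1+x)\le x$ proves the claim. *Q.E.D.*

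### Proof of Corollary 2

The difference $X=Y-\hat Y$ satisfies $0\le X\le V_1(q)$ and $\mathbb EX\le\varepsilon F(\hat q)$.

Write $R=\mu+Ag$ and $\sigma_i=\operatorname{sd}(R_i)$. By normality and (A2), $\sigma_i=O_p(\mathbb ER_i^+)$. Every fixed $y$ that is feasible in (1) has $\sum_iy_i\mathbb ER_i^+\le F(q)$. Hence $V_1(q)$ is an $O_p(F(q))$-Lipschitz function of $g$, and Gaussian concentration gives $\|V_1(q)\|_3=O_p(F(q))$.

Since $F(q)\le2F(\hat q)$ and $\mathbb EX^2\le(\mathbb EX)^{1/2}(\mathbb EX^3)^{1/2}$, we obtain $\|X\|_2=O_p(\varepsilon^{1/4})F(\hat q)$. Finally, $\operatorname{sd}(\hat Y)\le\operatorname{sd}(Y)+\|X\|_2$. *Q.E.D.*

## Appendix B – Computational hardness

This appendix proves Theorem 3. We place goods on a sphere so that nearby goods tend to be profitable in the same states. A planted clique yields $k$ well-separated goods. In a random graph, any $k$ goods include many close pairs. The difficulty is to keep the total overlap of the many distant pairs small, and this dictates the graph built in Step #1. Apart from $F$, $m$ and $\chi$, the notation is local.

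**STEP #1 (a sparse subgraph of the cube).** Lubotzky et al. (1988) construct connected 6-regular graphs on $\nu$ vertices with second largest eigenvalue at most $2\sqrt5$ and girth at least $\frac23\log_5\nu$. The admissible values of $\nu$ form an increasing sequence with bounded consecutive ratios. In such a graph, the eigenvalue bound implies that every set of $j\le\nu/2$ vertices has at least $3j/4$ outgoing edges.

Fix a vertex $o$ of this base graph. Let $\mathcal G$ consist of the edge sets $z$ whose odd-degree vertices form the set $\{o\}\triangle\{v\}$ for some vertex $v=v(z)$. Thus $\mathcal G\subseteq\{0,1\}^{3\nu}$ and $|\mathcal G|\ge\nu$.

Join two elements of $\mathcal G$ if their Hamming distance is 1. The neighbors of $z$ are obtained precisely by switching an edge incident with $v(z)$. Hence $\mathcal G$ is 6-regular, and each base edge $vv'$ gives a perfect matching between the elements lying over $v$ and those lying over $v'$. We need two properties.

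*Expansion: every $X\subseteq\mathcal G$ with $|X|\le\nu/2$ has at least $3|X|/4$ outgoing edges.* Let $x(v)$ count the elements of $X$ over $v$. By the matchings, the number of outgoing edges is at least $\sum_{vv'}|x(v)-x(v')|$. Apply the expansion of the base graph to each set $\{v:x(v)\ge j\}$, $j\ge1$, and sum over $j$.

*Growth: at most $144^j$ elements lie at Hamming distance $j$ from a given $z$.* The difference $z\triangle z'$ splits into a possibly empty path starting at $v(z)$ and edge-disjoint cycles. There are at most $2^j$ sequences of lengths for these pieces. There are at most $6^\ell$ paths of length $\ell$ from $v(z)$. There are at most $\nu6^\ell\le72^\ell$ cycles of length $\ell$, because the girth bound gives $\nu\le5^{3\ell/2}$ whenever such a cycle exists. Multiplying these bounds proves the property.

Call the $k=|\mathcal G|^2$ elements of $\mathcal G\times\mathcal G$ *sites*. Each row and each column of sites is a copy of $\mathcal G$. Call a pair of sites at Hamming distance 1 a *link*, and orient the links arbitrarily. Every site has 12 links, and at most $288^j$ sites lie at distance $j$ from it.

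**STEP #2 (the goods).** Let the input graph have $L$ vertices. Take an admissible $\nu$ with $\nu_0\le\nu\le(\delta/6)\log_2L$, where the absolute constant $\nu_0$ is fixed in Step #3. Then $|\mathcal G|\le L^{\delta/2}$. Put
$$t=\lceil 8\log_2L/\nu\rceil+2 .$$

Assign to the rows and columns disjoint parts of the input vertices, each of size $\lfloor L/(2|\mathcal G|)\rfloor$. A *good* consists of a site, a $t$-subset of its row's part and a $t$-subset of its column's part, such that all $t^2$ edges between the two subsets are present. Its *label* on a link within its row is the first subset. Its label on a link within its column is the second.

Let $r$ be an absolute integer constant, also fixed in Step #3. Associate a vector $v_x$ with each good $x$ as follows.

- Its first $6\nu$ coordinates encode its site, with entries $\pm r$.
- There is one further coordinate for each pair consisting of a link and a $t$-subset. For each of the 12 links of $x$, the coordinate of that link and its label is $r$ if the site of $x$ is the tail and $-r$ if it is the head. All other coordinates are zero.

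All these vectors have squared norm $T^2=r^2(6\nu+12)$. Define the margins
$$R_x=\langle v_x,g\rangle-T^2 .$$
Each is positive with probability $\chi(T)$. The instance, with budget $k$, is constructed in time $L^{O(t)}$.

Two goods *conflict* if they share a site, or if their sites are linked and their labels on that link differ. Table B.1 lists the distances.

**Table B.1. Squared distances between goods**

| Pair of goods | $\Vert v_x-v_y\Vert^2/r^2$ |
|---|---|
| Same site (conflict) | at most 24 |
| Linked sites, different labels (conflict) | 28 |
| Linked sites, equal labels | 30 |
| Sites at Hamming distance $j\ge2$ | $24+4j$ |

In particular, nonconflicting goods whose sites are at distance $j\ge1$ have squared distance at least $(28+2j)r^2$.

**STEP #3 (overlaps).** Let $Z,Z'$ be independent standard normal variables and let $\psi(a)=\mathbb E(Z-a)^+$. A single good earns $f=T\psi(T)$ in expectation.

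If $\|v_x-v_y\|=d$, the vectors $v_x+v_y$ and $v_x-v_y$ are orthogonal. With $\sigma^2=T^2-d^2/4$, it follows that
$$\omega_T(d):=\frac{\mathbb E\min\{R_x^+,R_y^+\}}f=\frac{\mathbb E\big(\sigma Z-T^2-\frac d2|Z'|\big)^+}{f}.$$
This expression is nonincreasing in $d$, and it vanishes if $\sigma=0$.

The function $e^{a^2/2}\psi(a)=(2\pi)^{-1/2}\int_0^\infty ue^{-au-u^2/2}\,du$ is decreasing. Also $T^4/\sigma^2-T^2\ge d^2/4$. Dropping the term in $Z'$ therefore gives
$$\omega_T(d)\le\frac{\sigma\psi(T^2/\sigma)}{T\psi(T)}\le e^{-d^2/8}.\tag{8}$$

For a lower bound, fix $d$ and condition on $Z'$. Since $\psi(a)\sim e^{-a^2/2}/(\sqrt{2\pi}\,a^2)$ as $a\to\infty$, the conditional ratio tends to $e^{-d^2/8-d|Z'|/2}$ as $T\to\infty$. Fatou's lemma gives
$$\liminf_{T\to\infty}\omega_T(d)\ge e^{-d^2/8}\,\mathbb Ee^{-d|Z'|/2}=2\chi(d/2).\tag{9}$$

Set $\omega_0=\chi(\sqrt7\,r)$ and $\varepsilon_0=\omega_0/136$. Since $\omega_0$ is of order $e^{-7r^2/2}/r$, we can fix $r$ so large that
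$$\sum_{j\ge1}288^je^{-(28+2j)r^2/8}\le\varepsilon_0.\tag{10}$$
By (9) with $d^2=28r^2$ and monotonicity, we can then fix $\nu_0$ so that every conflicting pair has overlap at least $\omega_0$. None of these constants depends on $\delta$.

**STEP #4 (the test).** Run the approximation algorithm to obtain a set $S$ of at most $k$ goods. Remove a maximal collection of disjoint conflicting pairs. Answer "planted" if and only if at least $33k/34$ goods remain.

**STEP #5 (planted graphs pass).** The expected number of clique vertices in each part is $\Omega(L^{\delta/2})$, while $t=O(\log L)$. By the hypergeometric tail bound, with probability tending to 1 every part contains $t$ clique vertices.

Using these subsets gives $k$ goods without conflict, one per site. For nonnegative numbers, $\max_i a_i\ge\sum_ia_i-\sum_{i<j}\min\{a_i,a_j\}$. By (8) and (10), the optimum is thus at least $(1-\varepsilon_0)kf$. A successful run of the algorithm returns a set with
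$$F(S)\ge(1-\varepsilon_0)^2kf>(1-2\varepsilon_0)kf.$$

Suppose the test removes $j$ pairs and rejects, so that $|S|-2j<33k/34$. Each removed pair earns at most $(2-\omega_0)f$. By subadditivity,
$$\frac{F(S)}f\le|S|-j\omega_0=\Big(1-\frac{\omega_0}2\Big)|S|+\frac{\omega_0}2\big(|S|-2j\big)\le\Big(1-\frac{\omega_0}{68}\Big)k=(1-2\varepsilon_0)k.$$
This is a contradiction, so the test accepts.

**STEP #6 (random graphs fail).** Suppose there is a set of at least $33k/34$ goods without conflict. It has at most one good per site, so at most $k/34$ sites are empty. Within each row, the row label is constant on each connected component of occupied sites. The same holds for columns.

Call a component *large* if it has more than $\nu/2$ sites. Within a row, all edges leaving a component end at empty sites, and each empty site receives at most six of them. By the expansion property, the small row components contain at most eight times as many sites as there are empty sites. The same bound holds for columns. Hence at least $k-17k/34=k/2$ sites lie in both a large row component and a large column component.

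There are at most $2^k$ choices for the set of occupied sites. This choice determines the large components, of which there are at most $4k/\nu$, and each has at most $L^t$ possible labels. Once these labels are fixed, each of the $k/2$ sites above requires $t^2$ edges of the input graph. Distinct sites involve distinct pairs of parts, so all these edges are distinct.

In a uniformly random graph, the probability that such a set of goods exists is therefore at most
$$2^k\,L^{4tk/\nu}\,2^{-t^2k/2}\le2^{-k(t-1)}\le L^{-8}.$$
Outside this event the test rejects, whatever the algorithm returns. A randomized algorithm can thus be repeated to make the overall error small.

**Conclusion.** For (a), take the largest admissible $\nu\le(\delta/6)\log_2L$. Then $t=O(1/\delta)$ and $\chi(T)\ge L^{-O(1)}$. Repeat each good polynomially many times so that $\chi(T)\ge1/m$, and reject at once if there are no goods. Copies share a site and hence conflict, so Steps #4–#6 are unaffected. The test runs in polynomial time.

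For (b), keep $\nu$ fixed as $L$ grows. Then $p=\chi(T)$ is a constant. If the algorithm has degree $a$, independent of $p$, the test runs in time $L^{O(a(1+\log L/\nu))}$, with an absolute constant in the exponent. Taking $\nu$ large enough makes this $O(L^{\gamma\log L})$. *Q.E.D.*
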